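# A Short Proof of the Error Bound and Strong Consistency of the Hobert–Jones–Robert Approximation

Claude

*Autonomous unpublished manuscript*

AMS *subject classifications.* Primary 60J05; secondary 60J22, 62G20

Key words and phrases. Markov chain, Minorization condition, Regeneration, Total variation, Wasserstein distance

**Abstract**

Let $\pi$ be the invariant probability measure of a $\pi$-irreducible Markov chain that satisfies a one-step minorization condition. Hobert, Jones and Robert wrote $\pi$ as a countable mixture and estimated the weights from independent regeneration times. Their main theorem says that the $\ell_1$ error of the estimated weights is at most twice the $L_1$-Wasserstein distance between the empirical and true distributions of the regeneration time, and that this error tends to zero almost surely. We obtain both assertions from the overlap of the two weight sequences. The bound takes one inequality, and the limit needs only the strong law and dominated convergence. The argument also divides the bound by a quantity at least as large as the mean regeneration time. A direct proof of the mixture representation makes the account self-contained.

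## 1 Introduction

Let $\pi$ be a probability distribution that is accessible only through a $\pi$-irreducible Markov chain having $\pi$ as its invariant measure. If the transition kernel satisfies a minorization condition $P(x,\cdot)\ge s(x)\,\nu(\cdot)$ with $\int s\,d\pi>0$, then the chain can be made to regenerate, and

$$\pi(\cdot)=\sum_{t=1}^\infty Q_t(\cdot)\,p_t\,, \tag{1}$$

where the $Q_t$ are probability measures and $p_t$ is proportional to the chance that a tour between regenerations lasts at least $t$ steps (Asmussen, Glynn and Thorisson; 1992; Hobert and Robert; 2004). Hobert, Jones and Robert (2003), hereafter HJR, replace the unknown $p_t$ by estimates $\hat p_t$ computed from $m$ independent tours. Their main result, Theorem 2 of that paper, is

$$\sum_{t=1}^\infty|p_t-\hat p_t|\le 2\,d_1(F_m,F)\qquad\text{and}\qquad \sum_{t=1}^\infty|p_t-\hat p_t|\to0\ \text{ a.s.}, \tag{2}$$

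where $F$ and $F_m$ are the true and empirical distribution functions of the tour length, and $d_1$ is the $L_1$-Wasserstein distance. The purpose of this note is to give a simpler proof of (2).

The difficulty in (2) is that $p_t$ and $\hat p_t$ are ratios with different denominators. HJR insert a ratio that mixes the two, apply the triangle inequality, bound the difference of the denominators by $d_1(F_m,F)$, and add up the two resulting errors. For the limit they quote a convergence theorem for $d_1$ (Shorack and Wellner; 1986, p. 65). The shortest alternative we know replaces their calculation with the inequality of Massera and Schäffer (1958) for nonzero vectors in a normed space,

$$\left\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\right\|\le\frac{2\|x-y\|}{\max\{\|x\|,\|y\|\}}\,.$$

Its usual proof makes the same split into two errors, and the limit still needs its own argument. Versions for normalized densities appear in Sprungk (2020, Theorem 8) and Rajput (2026, Lemma 3.1).

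We work instead with the overlap $\sum_t\min\{p_t,\hat p_t\}$. A lower bound on the overlap survives when the denominators are increased, so both can be replaced by one larger number. The estimate is then a single inequality. It needs no intermediate ratio, no triangle inequality, no bound on the difference of the denominators and no division into cases. The same expression gives the limit, so the convergence theorem for $d_1$ is not needed either.

The ingredients are classical. The limit argument is that of Scheffé (1947). The ratio of a sum of minima to a sum of maxima that appears in the bound is the Jaccard index, whose interpretation as a coupling probability is familiar from min-wise hashing (Broder; 1997). What we contribute is the resulting shorter proof of (2).

Section 2 fixes the assumptions, and Section 3 states the representation (1). The main theorem is in Section 4. Section 5 applies it to burn-in, and Section 6 shows that its constant is sharp. The two proofs are in the appendices.

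## 2 Minorization and Regeneration

Let $P$ be a Markov transition kernel on a measurable space $(\mathsf X,\mathcal B(\mathsf X))$ with invariant probability measure $\pi$. For a measure $\lambda$, a function $f$ and a kernel $K$, write $\lambda(f)=\int f\,d\lambda$ and $\lambda K(B)=\int\lambda(dx)K(x,B)$. Let $\|\lambda\|=|\lambda|(\mathsf X)$ be the total variation norm of a signed measure, and let $\mathbb N=\{1,2,\dots\}$.

We make two assumptions. First, $P$ is *$\pi$-irreducible*: if $\pi(B)>0$, then $\sum_{n\ge1}P^n(x,B)>0$ for every $x$. Second, there are a probability measure $\nu$ and a measurable $s:\mathsf X\to[0,1]$ with $\pi(s)>0$ such that

$$K(x,B):=P(x,B)-s(x)\,\nu(B)\ge0\qquad\text{for all }x\text{ and }B. \tag{3}$$

HJR also assume positive Harris recurrence, which we will not invoke.

The *split chain* $\{(X_n,\delta_n)\}$ (Athreya and Ney; 1978; Nummelin; 1978) moves as follows. At $X_n=x$, toss a coin $\delta_n$ with success probability $s(x)$. Draw $X_{n+1}$ from $\nu$ if $\delta_n=1$, and from $K(x,\cdot)/[1-s(x)]$ if $\delta_n=0$. Throughout, the chain begins with a regeneration, meaning that $X_1\sim\nu$. The *tour length* is

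$$\tau=\min\{n\ge1:\delta_n=1\}\,,$$

which HJR denote by $\tau_A$.

From the state $x$, the probability that the coin fails and the next state lies in $B$ is $K(x,B)$. The event $\{\tau\ge t\}$ says that the first $t-1$ coins fail. Hence

$$\Pr(X_t\in B,\ \tau\ge t)=\nu K^{t-1}(B)\,,\qquad t\in\mathbb N. \tag{4}$$

## 3 Representing $\pi$

Put $\mu=\mathrm E(\tau)=\sum_{t\ge1}\Pr(\tau\ge t)$, and define

$$p_t=\frac{\Pr(\tau\ge t)}{\mu}\,,\qquad Q_t(B)=\Pr(X_t\in B\mid\tau\ge t)\,.$$

If $\Pr(\tau\ge t)=0$, let $Q_t$ be any probability measure. The finiteness of $\mu$ is part of the following statement, which contains Theorem 1 of HJR.

**Theorem 1.** *Suppose that $P$ is $\pi$-irreducible with invariant probability measure $\pi$, and that (3) holds with $\pi(s)>0$. Then $\mu=1/\pi(s)<\infty$, and $\pi(B)=\sum_{t\ge1}Q_t(B)\,p_t$ for every $B\in\mathcal B(\mathsf X)$.*

*Proof.* The argument is in Appendix A. □

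**Remark 1.** *HJR obtain the representation by applying Theorem 10.2.1 of Meyn and Tweedie (1993) to the split chain. Appendix A instead uses the classical minimal-solution argument directly on $P$; compare Nummelin (1984, Chapter 5) and the iteration in Zheng, Infanger and Glynn (2022). We claim no novelty for this step. It is included so that nothing below rests on a quoted result from Markov chain theory.*

For any mass function $\{\hat p_t\}$ on $\mathbb N$, the mixture $\hat\pi=\sum_tQ_t\,\hat p_t$ is a probability measure. Since $\|Q_t\|=1$, Theorem 1 gives

$$\|\pi-\hat\pi\|\le\sum_{t=1}^\infty|p_t-\hat p_t|\,. \tag{5}$$

## 4 Estimating the Weights

Let $F$ be the distribution function of $\tau$, and let $\tau_1,\tau_2,\dots$ be iid with distribution $F$. Write $F_m$ and $\bar\tau$ for the empirical distribution function and the mean of $\tau_1,\dots,\tau_m$. The true and empirical tail probabilities are

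$$a_t=1-F(t-1)\,,\qquad \hat a_t=1-F_m(t-1)\,,\qquad t\in\mathbb N.$$

They sum to $\mu$ and $\bar\tau$, respectively. The weights and HJR's estimates of them are

$$p_t=a_t/\mu\,,\qquad \hat p_t=\hat a_t/\bar\tau\,. \tag{6}$$

Both $F$ and $F_m$ vanish on $(-\infty,0)$ and are constant on each interval $[t-1,t)$, so

$$d_1(F_m,F):=\int_{-\infty}^\infty|F_m(x)-F(x)|\,dx=\sum_{t=1}^\infty|a_t-\hat a_t|\,. \tag{7}$$

Our common denominator is $S=\sum_{t\ge1}\max\{a_t,\hat a_t\}$. It satisfies

$$1\le\max\{\mu,\bar\tau\}\le S\le\mu+\bar\tau\,. \tag{8}$$

**Theorem 2.** *Let $F$ be any distribution on $\mathbb N$ with finite mean $\mu$, and define $p_t$ and $\hat p_t$ by (6). For every $m$ and every sample,*

$$\sum_{t=1}^\infty|p_t-\hat p_t|\ \le\ \frac{2\,d_1(F_m,F)}{S}\ \le\ 2\,d_1(F_m,F)\,.$$

*Moreover, $\sum_{t}|p_t-\hat p_t|\to0$ almost surely as $m\to\infty$.*

*Proof.* The argument is in Appendix B. □

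Under the assumptions of Section 2, Theorem 1 shows that the tour length has finite mean. Theorem 2 therefore gives all of (2), and (5) then gives $\|\pi-\hat\pi\|\to0$ almost surely.

**Remark 2.** *The bound can be pictured as follows; this is not needed for the proof. Draw the bar charts of $\{a_t\}$ and $\{\hat a_t\}$ on the same axes. Their union has area $S$, and their symmetric difference has area $d_1(F_m,F)$. Throw independent uniform points into the union. The column of the first point to land in the true chart has distribution $\{p_t\}$, and the column of the first to land in the empirical chart has distribution $\{\hat p_t\}$. These columns can differ only if the very first point lands in the symmetric difference. This is Broder's coupling applied to the two charts.*

## 5 A Consequence for Burn-in

Keep the assumptions of Section 2, and start a fresh chain from $\hat\pi$. A Markov kernel does not increase the total variation norm. Hence (5), (8) and Theorem 2 give, for all $n\ge0$,

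$$\|\hat\pi P^n-\pi\|\le\|\hat\pi-\pi\|\le\frac{2\,d_1(F_m,F)}{\mu}\,.$$

Suppose that $\Pr[d_1(F_m,F)<c/\sqrt m\,]\ge1-\alpha$ and that $m\ge4c^2/(\gamma\mu)^2$ for some $\gamma>0$. Then, with probability at least $1-\alpha$, every marginal of the new chain is within $\gamma$ of $\pi$. The corresponding rule in HJR is $m=4c^2/\gamma^2$, which is larger by a factor of $\mu^2$. The divisor $\mu$ is also available from the Massera–Schäffer inequality. We do not address the choice of $c$, which HJR approximate asymptotically, and in practice $\mu$ must be estimated or bounded below.

## 6 An Example with Equality

Take $P(x,\cdot)=\nu=\pi$ and $s\equiv\theta\in(0,1)$. Then $\tau$ is geometric, with $\mu=1/\theta$ and $p_1=\theta$. With probability $\theta^m$, all $m$ sampled tours have length one. On this event $\hat p_1=1$, and

$$\sum_{t=1}^\infty|p_t-\hat p_t|=2(1-\theta)\,,\qquad d_1(F_m,F)=\frac{1-\theta}{\theta}\,,\qquad S=\frac1\theta\,.$$

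The first inequality in Theorem 2 is therefore an equality. The ratio of the error to $d_1(F_m,F)$ is $2\theta$, so letting $\theta\uparrow1$ shows that the constant 2 in (2) cannot be reduced.

## Appendices

### A Proof of Theorem 1

Let $U=\sum_{t\ge1}\nu K^{t-1}$. By (3) and invariance,

$$\pi=\pi(s)\,\nu+\pi K\,. \tag{9}$$

Repeated substitution gives $\pi=\pi(s)\sum_{t=1}^n\nu K^{t-1}+\pi K^n$ for every $n$. Thus $\pi\ge\pi(s)\,U$. In particular $U$ is finite, and $\rho:=\pi-\pi(s)\,U$ is a finite nonnegative measure.

Multiply the identity $U=\nu+UK$ by $\pi(s)$ and subtract it from (9). This gives $\rho=\rho K$, so

$$\rho P=\rho+\rho(s)\,\nu\,.$$

Since $\rho P$ and $\rho$ have the same total mass, $\rho(s)=0$ and $\rho P=\rho$. With $C=\{x:s(x)>0\}$, it follows that $\rho(C)=0$ and

$$\int\rho(dx)\sum_{n=1}^\infty P^n(x,C)=\sum_{n=1}^\infty\rho(C)=0\,.$$

Because $\pi(C)>0$, irreducibility makes the integrand positive everywhere. Hence $\rho=0$, and by (4),

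$$\pi(B)=\pi(s)\sum_{t=1}^\infty\Pr(X_t\in B,\ \tau\ge t)=\pi(s)\sum_{t=1}^\infty Q_t(B)\Pr(\tau\ge t)\,.$$

Taking $B=\mathsf X$ gives $\pi(s)=1/\mu$, and the representation follows. □

### B Proof of Theorem 2

Both weight sequences sum to one, and $|x-y|=x+y-2\min\{x,y\}$. Therefore

$$\frac12\sum_{t=1}^\infty|p_t-\hat p_t|=1-\sum_{t=1}^\infty\min\{p_t,\hat p_t\}\,. \tag{10}$$

By (8), neither denominator in (6) exceeds $S$, so $\min\{p_t,\hat p_t\}\ge\min\{a_t,\hat a_t\}/S$. The right side of (10) is thus at most

$$\frac1S\sum_{t=1}^\infty\big[\max\{a_t,\hat a_t\}-\min\{a_t,\hat a_t\}\big]=\frac{d_1(F_m,F)}{S}\,,$$

by the definition of $S$ and (7). Since $S\ge1$, both inequalities follow.

For the limit, apply the strong law to the $\tau_i$ and, for each $t$, to the indicators $I(\tau_i\ge t)$. With probability one, $\hat p_t\to p_t$ for every $t$. The summands $\min\{p_t,\hat p_t\}$ then converge to $p_t$ and are bounded by $p_t$. By dominated convergence, the right side of (10) tends to zero. □
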